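# Sharp Degree Thresholds for Bernstein Polynomial Likelihood Deconvolution with Normal-Type Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurate the maximum likelihood Bernstein polynomial estimator can be in deconvoluting a positive continuous density on $[0,1]$. The error density is known and proportional to $\exp\{-(y/\sigma)^\gamma\}$, with $\sigma$ fixed and $\gamma$ even, which includes normal errors. Let $n$ be the sample size and $K=\gamma\log n/(2\log\log n)$. An estimator whose degree $m$ tends to infinity is $L_2$-consistent if and only if $m=o(K^2)$. At the degrees $m\asymp n^{1/k}$, for which a nearly parametric rate has been asserted, its integrated squared error diverges. Over a Hölder class of order $s$ of densities bounded away from zero, its maximal mean integrated squared error has exact order $(m\log m)^{-s}$ when $m\le cK^2/\log K$ with $c<1/(2s)$. It equals $\exp\{-(1+o(1))K^2/m\}$ when $cK^2/\log K\le m=o(K^2)$ with $c>1/(2s)$. The unpenalized estimator can therefore attain the minimax rate, but only with degrees of order $(\log n)^2/(\log\log n)^3$, and the constant $1/(2s)$ is sharp.

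**Key words and phrases:** Bernstein polynomial model, beta mixture model, deconvolution, generalized normal distribution, inconsistency, lower bound, minimax rate.

## 1. Introduction

Suppose that $X$ has an unknown density $f$ on $[0,1]$. We observe $n$ independent copies of $Y=X+\varepsilon$, where the error $\varepsilon$ is independent of $X$ and has a known density $g$. For normal errors, the optimal rates over smoothness classes on the real line are logarithmic (Carroll and Hall (1988); Fan (1991)). Compact support helps: Meister (2007) obtained squared error rates of the form $(\log\log n/\log n)^{2s}$ for compactly supported densities of Sobolev smoothness $s$, and studied their optimality.

Guan (2021) proposed to maximize the likelihood over the mixtures of the beta$(i+1,m-i+1)$ densities, $i=0,\dots,m$. This model builds on Lorentz (1963) and Guan (2016). The estimate is always a density, and the degree $m$ is its only tuning parameter. Guan (2021) asserts a mean integrated squared error of order $n^{-1+5/k}$, up to a logarithmic factor, for a class of errors that includes the generalized normal. Here $m\asymp n^{1/k}$, $k>5$, and the model is assumed to approximate $f$ within $\chi^2$-divergence $\mathcal O(m^{-k})$.

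A minimax bound does not say what this particular estimator does at a fixed density, which degrees make it consistent, or whether any degree makes it optimal. We answer these questions for normal errors and for all generalized normal errors with even exponent. The asserted rate fails at every positive continuous density, including the uniform density, which belongs to the model of every degree. With a much smaller degree, however, the same estimator attains the minimax rate.

The obstruction is that the fitted weights are sparse. For the nonparametric maximum likelihood estimator of a normal mixing distribution, Polyanskiy and Wu (2020) bounded the number of atoms by $\mathcal O(\log n)$, using Jensen's formula. Han, Shen and Wu (2026) obtained $\mathcal O_p(\log n/\log\log n)$ atoms on an interval, by splitting the likelihood gradient into an empirical fluctuation and an estimation error. We use both ideas, but we need the leading constant, uniformly over the Bernstein models. We must also convert sparsity into a lower bound on the density error without losing that constant. The matching upper bounds compare moments, as in Wu and Yang (2020). They rest on a precise count of the moments that a polynomial with positive coefficients can reproduce.

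Section 2 states the results and Section 3 discusses their scope. All proofs are in the Appendix.

## 2. Main Results

### 2.1 The model and the estimator

Let $B_{mi}(x)=\binom mi x^i(1-x)^{m-i}$ and $\beta_{mi}=(m+1)B_{mi}$. The Bernstein model of degree $m$ is
$$\mathcal B_m=\Big\{\sum_{i=0}^m p_i\beta_{mi}:\ p_i\ge0,\ \sum_{i=0}^m p_i=1\Big\},$$
and $\mathcal B_m\subset\mathcal B_{m+1}$. For a distribution or density $G$ on $[0,1]$, put $\psi_G=G*g$ and $\ell(G)=\sum_{j=1}^n\log\psi_G(y_j)$, and write $\psi=\psi_f$. Let $\hat f_m=\sum_i\hat p_i\beta_{mi}$ be any maximizer of $\ell$ over $\mathcal B_m$. The following assumptions hold throughout.

**(A.1)** $g(y)\propto\exp\{-(y/\sigma)^\gamma\}$, where $\sigma>0$ is fixed and $\gamma\in\{2,4,6,\dots\}$.

**(A.2)** $f$ is continuous on $[0,1]$ and $b_0\le f\le b_1$, where $0<b_0<1<b_1$.

For $s>0$, let $r=\lceil s\rceil-1$. The class $\mathcal F_s$ consists of the densities $f\ge b_0$ for which $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and the Hölder constant of $f^{(r)}$ of order $s-r$ are all at most $b_1$. Define
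$$K=\frac{\gamma\log n}{2\log\log n},\qquad \mathcal R_n(m)=\sup_{f\in\mathcal F_s}\mathrm E\|\hat f_m-f\|_2^2 .$$

We write $e_N(\phi)$ for the error of best uniform approximation of $\phi$ on $[0,1]$ by polynomials of degree at most $N$. By Jackson's theorem, $e_N(f)\le CN^{-s}$ on $\mathcal F_s$. Unspecified constants may depend on $g,b_0,b_1,s$, and may change from line to line.

### 2.2 Matched moments and sparse weights

For a polynomial $P$ of degree at most $m$, define its coefficients $[P]_i$ by $P=\sum_i[P]_iB_{mi}$. Let $J_m$ be the largest $J\le m$ for which some $h\in\mathcal B_m$ satisfies
$$b_0/2\le[h]_i\le2b_1\quad(0\le i\le m),\qquad \int_0^1x^j(h-f)\,dx=0\quad(0\le j\le J).\tag{1}$$
Raising the degree replaces the coefficients by convex combinations of them, so $J_m$ is nondecreasing. For the uniform density, $J_m=m$.

**Proposition 1.**

(i) *As $m\to\infty$, $J_m^2/m\to\infty$.*

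(ii) *There is a constant $A$ such that, for all large $m$ and all $f\in\mathcal F_s$,*
$$J_m\ge J_m^*:=\Big\lfloor\sqrt{m\{s\log(m\log m)-A\}}\Big\rfloor .$$

**Proposition 2.** *There are positive constants $A_1,C,c$ such that, for large $n$, the following holds with probability at least $1-\exp(-c\log^2n)$. For all $m\ge1$ and all integers $J$ with $\sqrt{Cm}\le J\le\min(J_m,K)$, and with $D=\lfloor J-A_1J/\log J\rfloor$,*
$$\|\hat f_m-f\|_\infty\le C\{e^{-D^2/(8m)}+e_{\lfloor D/2\rfloor}(f)\},\tag{2}$$
$$\|\hat f_m-f\|_2^2\le C\{e^{-D^2/m}+e_D^2(f)\}.\tag{3}$$

The next result is the main lower bound. It shows that the first term of (3) is really present.

**Proposition 3.** *Fix $f$ and $\epsilon\in(0,1/2)$. There are $C_\epsilon,c_\epsilon>0$ such that the following holds with probability tending to one, simultaneously for all $m\ge C_\epsilon K$ with $J_m\ge(1+\epsilon)K$. At most $(1+\epsilon)K$ of the weights $\hat p_i$ are nonzero, and*
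$$\|\hat f_m-f\|_2^2\ge c_\epsilon\exp\{-(1+3\epsilon)K^2/m\}.\tag{4}$$

### 2.3 Asymptotic results

**Theorem 1.** *Let $f$ be any density satisfying (A.2).*

(i) *If $m\to\infty$ and $m=o(K^2)$, then $\|\hat f_m-f\|_\infty\to0$, a.s.*

(ii) *For each $c>0$ there is $c'>0$ such that, with probability tending to one,*
$$\|\hat f_m-f\|_2^2\ge c'\sqrt m/K\qquad\text{for all } m\ge cK^2 .$$

(iii) *If $m/K^2\to\infty$, then $\|\hat f_m-f\|_1$ tends in probability to its largest possible value, $2$.*

**Theorem 2.** *Let $c>1/(2s)$ and $cK^2/\log K\le m=o(K^2)$. Then, for every $f\in\mathcal F_s$,*
$$\|\hat f_m-f\|_2^2=\exp\{-(1+o_p(1))K^2/m\},\tag{5}$$
*and $\mathcal R_n(m)=\exp\{-(1+o(1))K^2/m\}$. For the uniform density, (5) holds whenever $m/K\to\infty$ and $m=o(K^2)$.*

**Theorem 3.** *Let $0<c<1/(2s)$. Then, uniformly in $2\le m\le cK^2/\log K$,*
$$\mathcal R_n(m)\asymp(m\log m)^{-s}.\tag{6}$$
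*The minimax mean integrated squared error over $\mathcal F_s$ is of order $K^{-2s}$. For a sequence of degrees $m_n$, put $\kappa_n=m_n\log K/K^2$. Then $\mathcal R_n(m_n)=\mathcal O(K^{-2s})$ if*
$$0<\liminf\kappa_n\le\limsup\kappa_n<1/(2s),$$
*and only if $0<\liminf\kappa_n\le\limsup\kappa_n\le1/(2s)$.*

**Remark 1.** For $m\asymp n^{1/k}$, Theorem 1(ii) gives an integrated squared error of order at least $n^{1/(2k)}\log\log n/\log n$. This contradicts the rate in Guan (2021). The proof of Theorem 4 there uses a positive lower bound, on the unit sphere, for the square of a linear form in $m+1$ variables. Such a form has zeros on the sphere. The convoluted density $\psi$ is nevertheless estimated at a nearly parametric Hellinger rate (Lemma 4).

**Remark 2.** The minimax order $K^{-2s}$ has the form found by Meister (2007), and we do not claim it as new. The content of Theorem 3 is the exact risk of $\hat f_m$ and the range of optimal degrees.

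## 3. Concluding Remarks

A beta component of degree $m$ has width at most of order $m^{-1/2}$, and the likelihood places its weight at no more than about $K/2$ locations. When $m$ exceeds $K^2$, these components no longer cover the interval. Below that threshold they leave a ripple of squared size about $\exp(-K^2/m)$, however smooth $f$ is. The lower bounds in Proposition 3 and Theorem 1(ii) are simultaneous in $m$. They therefore also apply to any data-driven degree that falls in the stated ranges.

The results are asymptotic, with $\sigma$ fixed, and concern exact maximizers. They do not conflict with the good small-sample performance reported by Guan (2021). We do not treat other exponents $\gamma$, such as Laplace errors, or densities with zeros. Rate optimality in the boundary case $\limsup\kappa_n=1/(2s)$ is left open.

## Appendix: Proofs

Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put
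$$V_N\phi=\sum_j\chi(10j/N-9)\langle\phi,L_j\rangle L_j .$$
This polynomial has degree at most $1.1N$, and has the same moments as $\phi$ up to order $N$. The operators $V_N$ are uniformly bounded on $C[0,1]$. This classical fact follows by summation by parts from the positivity of the $(C,2)$ means of Legendre series; see Dai and Xu (2013, Chap. 2). Hence $\|\phi-V_N\phi\|_\infty\le Ce_N(\phi)$.

The substitution $x=\sin^2(\theta/2)$ turns a function on $[0,1]$ into an even $2\pi$-periodic function, which we denote by the same letter. Polynomials become cosine polynomials of the same degree. For real $\theta,v$ and $\xi=\sin^2\{(\theta+\mathrm iv)/2\}$, we have
$$|\xi|+|1-\xi|=\cosh v,\qquad |1-\xi|-|\xi|=\cos\theta .\tag{S.1}$$

Our first lemma bounds Bernstein coefficients.

**Lemma 1.** *Let $P$ have degree at most $N\le m/12$. For $0<i<m$, put $x=i/m$, $a=2\sqrt{x(1-x)}$ and $u=a\sin(\varphi/2)$. Define*
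$$P^*(a,u)=\max\{e^{-N|v|}|P(\theta+\mathrm iv)|:\ |\sin\theta|\le a,\ \tanh|v|=u\}.$$
*Then $P^*\le\|P\|_\infty$ and*
$$|[P]_i|\le Ca\sqrt m\int_0^\pi e^{Nu-(m-N)u^2/2}P^*(a,u)\,d\varphi .\tag{S.2}$$
*In particular, for all $0\le i\le m$,*
$$|[P]_i|\le Ce^{3N^2/(5m)}\|P\|_\infty .\tag{S.3}$$

*Proof.* The bound $P^*\le\|P\|_\infty$ is Bernstein's growth inequality for trigonometric polynomials. Put $z=1-x+xe^{\mathrm i\varphi}$ and $\xi=xe^{\mathrm i\varphi}/z$. Then
$$z^mP(\xi)=\sum_l[P]_lB_{ml}(x)e^{\mathrm il\varphi},\qquad |z|^2=1-u^2 .$$
By (S.1), $\xi$ corresponds to $\cosh v=1/|z|$ and $\cos\theta=(1-2x)/|z|$. Thus $\tanh|v|=u$ and $|\sin\theta|\le a$. Moreover,
$$|z|^me^{N|v|}=(1-u^2)^{(m-N)/2}(1+u)^N\le e^{Nu-(m-N)u^2/2}.$$
Take the $i$th Fourier coefficient, and use Stirling's bound $B_{mi}(i/m)\ge c/(a\sqrt m)$. This gives (S.2).

Since $Nu\le3N^2/(5m)+5mu^2/12$, the exponent in (S.2) is at most $3N^2/(5m)-mu^2/24$. Since $u\ge a\varphi/\pi$, we have, for each fixed $c>0$,
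$$a\sqrt m\int_0^\pi e^{-cmu^2}d\varphi\le C.\tag{S.4}$$
This proves (S.3) for $0<i<m$. The other two coefficients are the values of $P$ at the endpoints. □

### Proof of Proposition 1

*Proof.* A polynomial $P$ of fixed degree satisfies $[P]_i=P(i/m)+\mathcal O(\|P\|_\infty/m)$, uniformly in $i$. This follows from $[x^j]_i=\binom ij/\binom mj$.

(i) Fix $t>0$, let $J=\lfloor t\sqrt m\rfloor$, and choose a polynomial $P$ with $\|f-P\|_\infty\le\tau$. Then $h=P+V_J(f-P)$ has the moments of $f$ up to order $J$. By (S.3),
$$|[h]_i-f(i/m)|\le Ce^{t^2}\tau+o(1).$$
For small $\tau$ and large $m$, (1) holds. As $t$ is arbitrary, (i) follows.

(ii) Put $J=J_m^*$, $\Lambda=J^2/m$ and $\Gamma=m/J=J/\Lambda$. Then
$$\Lambda\sim s\log m,\qquad J^{-s}e^{\Lambda/2}\to s^{-s/2}e^{-A/2}.\tag{S.5}$$
The estimates below are uniform over $\mathcal F_s$. Their constants do not depend on $A$ once $m$ is large.

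For a smooth function $\mu$ of compact support, let $\mu[f]$ be obtained by multiplying the $j$th Fourier coefficient of $f(\theta)$ by $\mu(j)$. Equivalently, $\mu[f]$ is the convolution of $f$ with the inverse Fourier transform $\check\mu$. Suppose that $\mu$ is supported in $[-2J,2J]$, is constant on $[-s,s]$, and satisfies $|\mu^{(l)}|\le C_lM\Gamma^{-l}$ for all $l\ge0$. Then $|\check\mu(t)|\le C_lMJ(1+\Gamma|t|)^{-l}$ for all $l$. Subtract from $f$ its Taylor polynomial in $x$ of degree $r$ at $x(\theta)$. Since $|x(\theta-t)-x(\theta)|\le|t\sin\theta|+t^2$, we obtain
$$|\mu[f](\theta)-\mu(0)f(\theta)|\le CM\Lambda\Gamma^{-s}(|\sin\theta|+\Gamma^{-1})^s.\tag{S.6}$$

Let $\mu_0(t)=\chi(4|t|/J)$ and $\mu_1(t)=\chi\{(|t|-J)/\Gamma\}$. We decompose $f=f_0+S+R$, where
$$f_0=\mu_0[f],\qquad S=(\mu_1-\mu_0)[f],\qquad R=f-\mu_1[f].$$

*Estimation of $f_0$:* Its degree is at most $J/2$. Also $\|f-f_0\|_\infty\le CJ^{-s}$, because $\|\check\mu_0\|_1\le C$ and $\mu_0=1$ on $[-J/4,J/4]$. Let $P_l$ be the best approximation to $f$ of degree $2^l$, and let $2^{l_1}\le J/2<2^{l_1+1}$. For fixed $l_0$, write
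$$f_0=P_{l_0}+\sum_{l_0<l\le l_1}(P_l-P_{l-1})+(f_0-P_{l_1}).$$
By (S.3), the differences with $4^l\le m$ contribute at most $C2^{-l_0s}$ in total to each coefficient. Each of the other $\mathcal O(\log m)$ differences contributes at most $Cm^{-s/2}e^{\Lambda/4}=m^{-s/4+o(1)}$. Letting first $m$ and then $l_0$ tend to infinity gives
$$\max_i|[f_0]_i-f(i/m)|\to0.\tag{S.7}$$

*Estimation of $S$:* We have $S(\theta+\mathrm iv)=\mu[f](\theta)$, where $\mu(t)=\{\mu_1(t)-\mu_0(t)\}e^{-tv}$. For $|v|\le5/\Gamma$, (S.6) applies with $M=e^{J|v|}$ and $\mu(0)=0$. In particular, $\|S\|_\infty\le C\Lambda^{1+s}J^{-s}$.

If $1/(3\Gamma)\le|v|\le5/\Gamma$, then $\|\mu\|_2^2\le CM^2\Gamma$ and $\|\mu'\|_2^2\le CM^2/\Gamma$. The Carlson–Beurling inequality $\|\check\mu\|_1^2\le C\|\mu\|_2\|\mu'\|_2$ then gives $\|\check\mu\|_1\le CM$. Because $\mu$ vanishes on $[-J/4,J/4]$, Jackson's theorem yields, for these $v$,
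$$|S(\theta+\mathrm iv)|\le Ce^{J|v|}J^{-s}.\tag{S.8}$$

Apply (S.2) with $N=\lceil J+2\Gamma\rceil$, and put $u_0=N/(m-N)\sim1/\Gamma$. Since $N^2/(m-N)=\Lambda+\mathcal O(1)$,
$$|[S]_i|\le Ce^{\Lambda/2}a\sqrt m\int_0^\pi e^{-m(u-u_0)^2/4}S^*(a,u)\,d\varphi .$$

Suppose first that $a\le4u_0$. Then $a\sqrt m\le C\sqrt\Lambda$, and (S.6) gives $S^*\le C\Lambda\Gamma^{-2s}$. Hence $[S]_i=o(J^{-s}e^{\Lambda/2})$. By (S.6), the same holds for $i=0$ and $i=m$.

Suppose next that $a>4u_0$. Where $u_0/2\le u\le2u_0$, we have $du/d\varphi\ge a/4$, and $S^*\le CJ^{-s}$ by (S.8). This range contributes at most $CJ^{-s}e^{\Lambda/2}$. Elsewhere $(u-u_0)^2\ge(u^2+u_0^2)/5$, and $mu_0^2\ge\Lambda$. By (S.4), the remaining contribution is at most $C\Lambda^{1+s}e^{-\Lambda/20}J^{-s}e^{\Lambda/2}$.

In view of (S.5), we can therefore fix $A$ so large that, for all large $m$,
$$\max_i|[S]_i|\le CJ^{-s}e^{\Lambda/2}\le b_0/4.\tag{S.9}$$

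*Estimation of $R$:* Let $\zeta(\theta)=\chi(J\sin^2\theta)$. By (S.6) with $\mu=\mu_1$, we have $\|R\zeta\|_\infty\le J^{-3s/2+o(1)}$.

The function $w=(1-\zeta)|\sin\theta|$ is smooth, and its $l$th derivative is $\mathcal O(J^{l/2})$. Since $\Gamma=J^{1-o(1)}$, it differs from its Fourier sum of degree $\lfloor\Gamma\rfloor$ by $\mathcal O(J^{-p})$, for every $p$. The Fourier coefficients of $R$ vanish up to frequency $J+\Gamma$. Thus, for every $p$ and uniformly in $j\le J$,
$$\langle R(1-\zeta),L_j\rangle=\frac14\int_{-\pi}^{\pi}R\,w\,L_j\,d\theta=\mathcal O(J^{-p}).$$
Consequently, $q=R\zeta+\sum_{j\le J}\langle R(1-\zeta),L_j\rangle L_j$ has the moments of $R$ up to order $J$, and $\|q\|_\infty\le m^{-3s/4+o(1)}$. By (S.3),
$$\max_i|[V_Jq]_i|\le Ce^{0.726\Lambda}m^{-3s/4+o(1)}\to0.\tag{S.10}$$

The polynomial $h=f_0+S+V_Jq$ has the moments of $f$ up to order $J$. By (S.7), (S.9) and (S.10), it satisfies (1). □

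Three more lemmas prepare the proof of Proposition 2. The first is related to the approximation of $x^m$ by polynomials of lower degree (Newman and Rivlin (1976)).

**Lemma 2.** *If $h\in\mathcal B_m$ and $m\ge1$, then $e_N(h)\le3\exp\{-(N+1)^2/(2m)\}\|h\|_\infty$.*

*Proof.* The coefficients of $h$ are nonnegative, so (S.1) gives
$$|h(\xi)|\le(\cosh v)^m\,h(|\xi|/\cosh v)\le e^{mv^2/2}\|h\|_\infty .$$
A real $2\pi$-periodic function that is analytic and bounded by $M$ in $|\mathrm{Im}\,\theta|<v$ is within $(8/\pi)Me^{-(N+1)v}$ of a trigonometric polynomial of degree $N$ (Achieser (1956, Sec. 94)). The approximant of an even function may be taken even. Choose $v=(N+1)/m$. □

From now on, $\alpha=1/\gamma$. We write $\mathbb E$ for integration against $\psi$ and $\mathbb E_n$ for the sample average. For fixed $t,C>0$,
$$(\lceil tK\rceil!)^{\alpha}=n^{t/2+o(1)},\qquad C^K=n^{o(1)}.\tag{S.11}$$
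Define functions $u_j$ by the expansion
$$\frac{g(y-z)}{\psi(y)}=\sum_{j\ge0}\frac{z^j}{(j!)^\alpha}u_j(y),\qquad z\in\mathbb C .$$
For a distribution $G$ on $[0,1]$, this gives
$$r_G:=\frac{\psi_G}{\psi}-1=\sum_{j\ge1}\delta_j(G)u_j,\qquad\delta_j(G)=\frac{\int x^j\,dG-\int x^jf\,dx}{(j!)^{\alpha}} .$$
Note that $|\delta_j(G)|\le(j!)^{-\alpha}$. Put $H(G)=\|\sqrt{\psi_G}-\sqrt\psi\|_2$.

**Lemma 3.** *There is a function $W\ge1$ with $\mathbb EW^4\le C$ such that $\psi/\psi_G\le W$ for all $G$, and $|u_j|\le C^{j+1}W$ for all $j$. For all $k\ge1$ and real $c_0,\dots,c_k$,*
$$\sum_{j\le k}|c_j|\le C^k\,\mathbb E\Big|\sum_{j\le k}c_ju_j\Big|,\tag{S.12}$$
$$\sum_{j\le k}|\delta_j(G)|\le C^k\{H(G)+(k!)^{-\alpha}\}.\tag{S.13}$$

*Proof.* Young's inequality gives $|(y-z)^\gamma-y^\gamma|\le y^\gamma/12+C|z|^\gamma$. Take $W(y)=C\exp\{(y/\sigma)^\gamma/6\}$. Then the ratio of any two mixtures $\psi_G$ is at most $W$, so $\mathbb EW^4\le\int W^5g<\infty$. Also $|g(y-z)|/\psi(y)\le W(y)e^{C|z|^\gamma}$. Cauchy's estimate on $|z|=(j+1)^\alpha$ gives the bound on $u_j$.

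Let $v=\sum_{j\le k}c_ju_j$, and let $\phi_g$ be the characteristic function of $g$. Since $u_j\psi=(-1)^j(j!)^{\alpha-1}g^{(j)}$, the Fourier transform of $v\psi$ is $Q\phi_g$, where
$$Q(t)=\sum_{j\le k}c_j(j!)^{\alpha-1}(\mathrm it)^j .$$
Thus $|Q\phi_g|\le\mathbb E|v|$ on the real line. The function $\phi_g$ is entire, $\phi_g(0)=1$, and $|\phi_g(t)|\le C\exp(C|t|^{1/(1-\alpha)})$.

Put $T=k^{1-\alpha}$. Cartan's estimate (Levin (1996, Lecture 11)) states that
$$\log|\phi_g(t)|\ge-C\log\max_{|z|\le2eT}|\phi_g(z)|$$
for $|t|\le T$, outside discs whose radii sum to at most $T/4$. Hence $|Q|\le C^k\mathbb E|v|$ on at least half of $[-T,T]$. By Remez's inequality (Borwein and Erdélyi (1995, Chap. 5)), this bound extends to all of $[-T,T]$ with a larger $C$.

A polynomial of degree $k$ that is bounded by one on $[-1,1]$ has coefficients at most $C^k$. Therefore $|c_j|(j!)^{\alpha-1}T^j\le C^k\mathbb E|v|$. Since $T^j\ge(j!)^{1-\alpha}$ for $j\le k$, (S.12) follows.

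Finally, $\mathbb E|r_G|\le2H(G)$, and
$$\sum_{j>k}|\delta_j(G)u_j|\le C^k(k!)^{-\alpha}W.\tag{S.14}$$
So (S.12) implies (S.13). □

**Lemma 4.** *For large $n$, with probability at least $1-\exp(-c\log^2n)$, we have, for all $m$ and all $1\le J\le\min(J_m,2K)$,*
$$H(\hat f_m)\le Cn^{-1/2}\log n+C^J(J!)^{-\alpha}.$$

*Proof.* For small $t>0$, truncate the series for $r_G$ at $k=\mathcal O\{\log(1/t)\}$ using (S.14), and round its coefficients to a grid of mesh $tC^{-k}$. Every $r_G$ is then within $CtW$ of one of $\exp\{C\log^2(1/t)\}$ functions. The class $\{\psi_G\}$ therefore has bracketing entropy $\mathcal O\{\log^2(1/t)\}$ in $L_1$, and hence in Hellinger distance.

For a class with this entropy, Theorem 1 of Wong and Shen (1995) gives
$$\Pr\Big[\sup_{H(G)\ge t}\{\ell(G)-\ell(f)\}\ge-c_1nt^2\Big]\le4e^{-c_2nt^2},\qquad t\ge Cn^{-1/2}\log n.\tag{S.15}$$

For each $J\le2K$, take the smallest $m$ with $J_m\ge J$, and let $h_J\in\mathcal B_m$ satisfy (1). By Lemma 3 and (S.14),
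$$\chi_J^2:=\int\frac{(\psi-\psi_{h_J})^2}{\psi_{h_J}}\le\mathbb E(r_{h_J}^2W)\le C^{2J}(J!)^{-2\alpha}.$$
The mean of $\exp\{\ell(f)-\ell(h_J)\}$ is $(1+\chi_J^2)^n$. By Markov's inequality, except with probability $\exp(-\log^2n)$,
$$\ell(h_J)-\ell(f)\ge-n\chi_J^2-\log^2n .$$
The models are nested, so $\ell(\hat f_m)\ge\ell(h_J)$ whenever $J_m\ge J$. Apply (S.15) with $t=C(n^{-1/2}\log n+\chi_J)$, and take a union bound over $J$. □

### Proof of Proposition 2

*Proof.* We work on the event of Lemma 4. For large $n$, we have $K^{\alpha K}\le\sqrt n/\log n$. Hence $H(\hat f_m)\le C^J(J!)^{-\alpha}$ when $J\le\min(J_m,K)$. By (S.13),
$$\Big|\int_0^1x^j(\hat f_m-f)\,dx\Big|\le C^J(j!/J!)^\alpha,\qquad j\le J .$$
The absolute values of the monomial coefficients of $L_j$ sum to at most $C^{j+1}$. The conditions $J^2\ge Cm$ and $J\le m$ allow us to assume that $J$ is large. Then $D\ge J/2$ and $D!/J!\le e^{-A_1J/2}$. For a large enough $A_1$, it follows that
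$$\sum_{j\le D}|\langle\hat f_m-f,L_j\rangle|\,\|L_j\|_\infty\le C^Je^{-\alpha A_1J/2}\le e^{-J}\le e^{-D^2/m}.\tag{S.16}$$

Let $N=\lfloor D/2\rfloor$, and write
$$\hat f_m-f=(\hat f_m-V_N\hat f_m)-(f-V_Nf)+V_N(\hat f_m-f).$$
Lemma 2 and (S.16) give
$$\|\hat f_m-f\|_\infty\le Ce^{-D^2/(8m)}\|\hat f_m\|_\infty+Ce_N(f)+e^{-D^2/m}.$$
When $J^2/m$ exceeds a large constant, the factor multiplying $\|\hat f_m\|_\infty$ is at most $1/2$. Hence $\|\hat f_m\|_\infty\le C$, and (2) follows.

The component of $\hat f_m-f$ orthogonal to $L_0,\dots,L_D$ has $L_2$ norm at most $e_D(\hat f_m)+e_D(f)$. Lemma 2 and (S.16) now give (3). □

For Proposition 3, we first count the zeros of the likelihood gradient
$$\Delta_G(z)=1-\mathbb E_n\{g(Y-z)/\psi_G(Y)\}.$$

**Lemma 5.** *Fix $C_0>0$ and $\eta\in(0,1)$. With probability tending to one, $\Delta_G$ has at most $(1+5\eta)K$ zeros in $|z|\le1$, for every $G$ with $H(G)\le C_0n^{-1/2}\log n$.*

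*Proof.* All suprema are over these $G$. By (S.11) and (S.13) with $k=\lceil2K\rceil$, there are nonrandom numbers $\bar\delta_j\ge\sup_G|\delta_j(G)|$ such that, for each fixed $C$,
$$\sum_jC^{j+1}\bar\delta_j\le n^{-1/2+o(1)}.\tag{S.17}$$
In particular, $\sup_G|r_G|\le n^{-1/2+o(1)}W$. We can write
$$-\Delta_G(z)=\sum_j\frac{z^j}{(j!)^\alpha}T_j(G),\qquad T_j(G)=\mathbb E_n\frac{u_j}{1+r_G}-\mathbb Eu_j .$$
Let $M_G(\rho)=\max_{|z|\le\rho}|\Delta_G(z)|$.

*Upper bound on a large circle:* We have
$$|T_j(G)|\le|(\mathbb E_n-\mathbb E)u_j|+\mathbb E_n(|u_jr_G|W).$$
So $\sup_G|T_j(G)|$ has mean at most $C^{j+1}n^{-1/2+o(1)}$, uniformly in $j$. Since $\sum_j(CK^\alpha)^j(j!)^{-\alpha}\le e^{C'K}$, Markov's inequality gives, with probability tending to one,
$$\sup_GM_G(K^\alpha)\le n^{-1/2+\eta}.\tag{S.18}$$

*Lower bound on the unit circle:* We find a direction in which no $G$ can cancel the empirical score. Let $k=\lceil(1+\eta)K\rceil$. Choose $v=\sum_{j\le k}c_ju_j$ with $\mathbb Ev^2=1$ and $\mathbb E(vu_j)=0$ for all $j<k$. By (S.12), $\sum|c_j|\le n^{o(1)}$, and hence $|v|\le n^{o(1)}W$. We have the identity
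$$\sum_{j\le k}c_jT_j(G)=(\mathbb E_n-\mathbb E)v-\mathbb E(vr_G)-(\mathbb E_n-\mathbb E)(vr_G)+\mathbb E_n\frac{vr_G^2}{1+r_G}.\tag{S.19}$$

Both $1$ and $r_G$ have expansions in the $u_j$ with coefficients bounded by $(j!)^{-\alpha}$. Orthogonality and (S.11) therefore give
$$|\mathbb Ev|+\sup_G|\mathbb E(vr_G)|\le\sum_{j\ge k}C^{j+1}(j!)^{-\alpha}=n^{-(1+\eta)/2+o(1)}.$$
The third term of (S.19) is bounded by $\sum_j\bar\delta_j|(\mathbb E_n-\mathbb E)(vu_j)|$, whose mean is at most $n^{-1+o(1)}$ by (S.17). The fourth term is bounded by $n^{-1+o(1)}\mathbb E_nW^4$.

The variance of $v(Y)$ tends to one, and its third absolute moment is at most $n^{o(1)}$. By Lyapunov's theorem, $\sqrt n(\mathbb E_n-\mathbb E)v$ is asymptotically standard normal. Thus, with probability tending to one, (S.19) has absolute value at least $n^{-1/2}/\log n$ for all $G$.

Cauchy's estimate gives $|T_j(G)|\le(k!)^\alpha M_G(1)$ for $j\le k$. Consequently,
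$$\inf_GM_G(1)\ge n^{-1-\eta/2-o(1)}\ge n^{-1-\eta}.\tag{S.20}$$

*Counting the zeros:* Suppose that $\Delta_G$ has $Z$ zeros in $|z|\le1$. Dividing them out and applying the maximum principle gives
$$M_G(1)\le M_G(K^\alpha)\{2/(K^\alpha-1)\}^Z.$$
By (S.18) and (S.20),
$$Z\le\frac{(1/2+2\eta)\log n}{\log\{(K^\alpha-1)/2\}}=(1+4\eta+o(1))K.\qquad\square$$

The last lemma is deterministic. It turns sparsity into $L_2$ error without losing any power of $m$.

**Lemma 6.** *For $\eta\in(0,1)$ there are $C_\eta,c_\eta>0$ with the following property. Let $N\ge1$, $m\ge C_\eta N$ and $J_m\ge2N+2$. Suppose that the nonzero weights of $\tilde f\in\mathcal B_m$ lie in $\nu\le(1-\eta)N$ pairs $\{a_l,a_l+1\}$, where $0\le a_1<\dots<a_\nu\le m$. Then*
$$\|\tilde f-f\|_2^2\ge c_\eta\lambda_{m,2N+2},\qquad\lambda_{mj}=\prod_{l=1}^j\frac{m+1-l}{m+1+l}.$$

*Proof.* Put $\omega_i=i(m+1-i)$, $i^*=\min(i,m-i)$ and $\nabla q(i)=q(i)-q(i-1)$. On functions on $\{0,\dots,m\}$, consider the operator
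$$q\mapsto\omega_i\nabla q(i)-\omega_{i+1}\nabla q(i+1).$$
It is symmetric, and it maps $i^j$ to $j(j+1)i^j$ plus terms of lower degree. Thus, if $q$ is a polynomial of degree at most $N$ with $\sum_{i=0}^mq(i)^2=1$, then
$$\sum_{i=1}^m\omega_i\{\nabla q(i)\}^2\le N(N+1).\tag{S.21}$$

Let $i\le m/2$, and choose $l\in[m/2,3m/4]$ with $q(l)^2\le8/m$. For $i<t\le l$, we have $\omega_t\ge(i+1)m/4$. Sum the increments of $q^2$ from $i$ to $l$, and apply the Cauchy–Schwarz inequality and (S.21). Together with the symmetric argument for $i>m/2$, this gives
$$q(i)^2\le\frac{CN}{\sqrt{m(i^*+1)}},\qquad0\le i\le m.\tag{S.22}$$

The polynomials of degree at most $N$ that vanish at $a_1,\dots,a_\nu$ form a space of dimension $d=N+1-\nu\ge\eta N$. Let $q_1,\dots,q_d$ be a basis of this space that is orthonormal on $\{0,\dots,m\}$. Define
$$\Sigma(i)=\sum_{l=1}^dq_l(i)^2,\qquad U(i)=\omega_i\sum_{l=1}^dq_l(i)q_l(i-1).$$
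The polynomial $U$ has degree at most $2N+2$, and it vanishes at every $a_l$ and every $a_l+1$. The value $\Sigma(i)$ is the maximum of $q(i)^2$ over unit vectors of the space, so it obeys the bound (S.22). Since $\omega_i\le m(i^*+1)$,
$$\max_{0\le i\le m}|U(i)|\le CNm.\tag{S.23}$$

Next, $\sum_i\Sigma(i)=d$, while the indices with $i^*<\tau m$ contribute at most $CN(\tau+1/m)^{1/2}$ to this sum. That is at most $d/2$ if $\tau$ is a small multiple of $\eta^2$ and $C_\eta$ is large. At all other indices, $\omega_i\ge\tau m^2/2$. Hence $\sum_i\omega_i\Sigma(i)\ge\tau m^2d/4$.

Let $h$ satisfy (1) with $J=2N+2$. The inequality $2q(i)q(i-1)\ge q(i)^2-\{\nabla q(i)\}^2$ and (S.21) give
$$\sum_i[h]_iU(i)\ge\frac{b_0\tau}{16}m^2d-b_1dN(N+1)\ge c_\eta Nm^2,\tag{S.24}$$
after increasing $C_\eta$ if necessary.

We now transfer $U$ to $[0,1]$. The integral $\int x^j\beta_{mi}\,dx$ is a polynomial in $i$ of degree exactly $j$. So there is a polynomial $Q$ of degree at most $2N+2$ with $\int Q\beta_{mi}=U(i)$ for all $i$. The Bernstein–Durrmeyer operator $\phi\mapsto\sum_iB_{mi}\int\phi\beta_{mi}$ has eigenfunctions $L_j$ and eigenvalues $\lambda_{mj}$, $j\le m$ (Derriennic (1981)). Therefore, by (S.23),
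$$\lambda_{m,2N+2}\|Q\|_2^2\le\frac1{m+1}\sum_iU(i)^2\le CN^2m^2 .$$
We have $\int Q\tilde f=0$, because $U$ vanishes wherever $\tilde f$ has a nonzero weight. On the other hand, (1) and (S.24) give
$$\int Qf=\int Qh=\frac1{m+1}\sum_i[h]_iU(i)\ge c_\eta Nm .$$
The Cauchy–Schwarz inequality applied to $\int Q(f-\tilde f)$ proves the lemma. □

### Proof of Proposition 3

*Proof.* Apply Lemma 4 with $J=\lceil(1+\epsilon)K\rceil$. By (S.11), with probability tending to one, $H(\hat f_m)\le C_0n^{-1/2}\log n$ for all the degrees under consideration. By Lemma 5, we may also assume that each $\Delta=\Delta_{\hat f_m}$ is not identically zero and has $Z\le(1+\epsilon/8)K$ sign changes in $(0,1)$.

Put $d_i=\int_0^1\Delta\beta_{mi}$. The first-order conditions for the maximizer state that $d_i\ge0$ for all $i$, and that $d_i=0$ whenever $\hat p_i>0$. We count these zeros by variation diminishing, a standard tool for mixtures (Lindsay and Roeder (1993)).

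Given any $Z+1$ indices, some nontrivial combination of the corresponding $\beta_{mi}$ vanishes at the $Z$ sign changes of $\Delta$. Apply Descartes' rule of signs in the variable $x/(1-x)$. It shows that the coefficients of this combination alternate strictly, that these zeros are simple, and that there are no others in $(0,1)$. Let $\varsigma$ be the sign of $\Delta$ just to the right of $0$, and give the first coefficient this sign. Then the combination has a positive integral against $\Delta$.

It follows that there are no indices $i_0<\dots<i_{Z+1}$ with $(-1)^ld_{i_l}\le0$ for all $l$. Indeed, the first $Z+1$ of them would force $\varsigma=-1$, and the last $Z+1$ would force $\varsigma=1$.

Let $a_1$ be the smallest index with positive weight. Let $a_{l+1}$ be the smallest such index that is at least $a_l+2$, and suppose that this process ends at $a_\nu$. The pairs $\{a_l,a_l+1\}$ cover all positive weights. Along the $2\nu-1$ indices
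$$a_1<a_1+1<a_2<a_2+1<\dots<a_\nu,$$
the numbers $d_i$ are alternately zero and nonnegative. Hence $2\nu-1\le Z+1$, and so $2\nu\le(1+\epsilon/4)K$ for large $n$. This proves the sparsity assertion.

Take $N=\lfloor(1+\epsilon)K/2\rfloor-1$. Then $2N+2\le J_m$, and $\nu\le(1-\epsilon/4)N$ for large $n$. So Lemma 6 applies. Finally, for $j<m$,
$$-\log\lambda_{mj}=2\sum_{l=1}^j\operatorname{artanh}\frac l{m+1}\le\frac{j(j+1)}{m(1-j^2/m^2)}.$$
For $j=2N+2\le(1+\epsilon)K$ and $m\ge C_\epsilon K$, this is at most $(1+3\epsilon)K^2/m$ when $C_\epsilon$ and $n$ are large. This proves (4). □

### Proof of Theorem 1

*Proof.* Under the conditions of (i), $J=\min(J_m,\lfloor K\rfloor)$ satisfies $J^2/m\to\infty$, by Proposition 1(i). Part (i) then follows from (2) and the Borel–Cantelli lemma.

Now let $m\ge cK^2$. By Proposition 1(i) and monotonicity, $J_m\ge2K$ for all such $m$ once $n$ is large. Apply Proposition 3 with $\epsilon=1/4$. With probability tending to one, every such $\hat f_m$ has at most $2K$ components, and $\|\hat f_m-f\|_2^2$ is bounded below by a positive constant.

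Each $\beta_{mi}$ has variance at most $1/(4m)$. Let $I_t$ be the union of the intervals of radius $t/\sqrt m$ centered at the means of the components. By Chebyshev's inequality,
$$|I_t|\le\frac{4Kt}{\sqrt m},\qquad\int_{I_t}\hat f_m\ge1-\frac1{4t^2}.$$
For $t=1$, the Cauchy–Schwarz inequality gives $\|\hat f_m\|_2^2\ge\sqrt m/(8K)$. Thus $\|\hat f_m-f\|_2^2\ge\sqrt m/(16K)-b_1$. Together with the constant lower bound, this proves (ii).

Finally,
$$\|\hat f_m-f\|_1\ge2\int_{I_t}(\hat f_m-f)\ge2-\frac1{2t^2}-\frac{8b_1Kt}{\sqrt m}.$$
Letting first $n$ and then $t$ tend to infinity proves (iii). □

### Proof of Theorem 2

*Proof.* Let $\epsilon\in(0,1/2)$ satisfy $(1+\epsilon)^2<2sc$. By Proposition 1(ii), $J_m\ge(1+\epsilon)K$ for large $n$, uniformly over $\mathcal F_s$. Because $K^2/m\to\infty$ and $\epsilon$ may be arbitrarily small, (4) gives the lower bound in (5). It also gives the lower bound for $\mathcal R_n(m)$.

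For the upper bounds, use (3) with $J=\lfloor K\rfloor$, so that $D\sim K$. Since $K^2/m\le2s\log K$, we have
$$e_D^2(f)\le CK^{-2s}\le Ce^{-K^2/m}.$$
This gives the upper bound in (5). The exceptional event of Proposition 2 contributes at most $(m+1+b_1)^2\exp(-c'\log^2n)=o(K^{-2s})$ to the risk, for some $c'>0$. The upper bound for $\mathcal R_n(m)$ follows.

For the uniform density, $J_m=m$ and $e_D(f)=0$. The same proof of (5) therefore works whenever $m/K\to\infty$ and $m=o(K^2)$. □

### Proof of Theorem 3

*Proof.* *Upper bound in (6):* The bound is trivial for bounded $m$. For large $m\le cK^2/\log K$, we have $(J_m^*)^2\le(2sc+o(1))K^2\le K^2$. So (3) applies with $J=J_m^*$. Since $J^2/m=\mathcal O(\log J)$,
$$D^2/m\ge J^2/m-C\ge s\log(m\log m)-C,\qquad D^2\asymp m\log m .$$
Both terms of (3) are therefore $\mathcal O\{(m\log m)^{-s}\}$. The exceptional event is negligible, as in the previous proof.

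*Lower bound in (6):* Let $\rho=\lceil s\rceil$. For $x=\sin^2(\theta/2)$ with $0\le\theta\le\pi$, define
$$\phi_N(x)=\sin^{2\rho}\theta\,\sin N\theta .$$
We have $d/dx=(2/\sin\theta)\,d/d\theta$. By induction, for $l\le\rho$, the derivative $\phi_N^{(l)}$ is $\sin^{2\rho-2l}\theta$ times a trigonometric polynomial of degree at most $N+l$ and size $\mathcal O(N^l)$. Hence the Hölder norm of order $s$ of $\phi_N$ is $\mathcal O(N^s)$.

By the orthogonality of sines, $\phi_N$ is orthogonal to all polynomials of degree at most $N'=N-2\rho-2$. Also $\|\phi_N\|_2^2$ tends to a positive limit. Thus $f_N=1+c_0N^{-s}\phi_N$ belongs to $\mathcal F_s$, for a small fixed $c_0>0$ and all large $N$.

Take $N=\lceil\{(2s+4)m\log m\}^{1/2}\rceil$. Every $h\in\mathcal B_m$ is bounded by $m+1$, so Lemma 2 gives
$$|\langle h,\phi_N\rangle|\le e_{N'}(h)\le m^{-s-1+o(1)}=o(N^{-s}).$$
On the other hand, $\langle f_N,\phi_N\rangle\asymp N^{-s}$. Hence the squared $L_2$ distance from $f_N$ to $\mathcal B_m$ is at least a constant times $(m\log m)^{-s}$, for all large $m$. Bounded $m$ are covered by nesting. This proves (6).

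*The minimax risk:* Choose $N$ so that $N'=\lceil2K\rceil$. The densities $1$ and $f_N$ have the same moments up to order $N'$. By (S.11) and (S.14), the $\chi^2$-divergence between their convolutions with $g$ is at most $n^{-2+o(1)}$. So the total variation distance between the two laws of the sample tends to zero, while $\|f_N-1\|_2^2\asymp K^{-2s}$. Le Cam's two-point inequality gives a minimax lower bound of this order. By (6), it is attained whenever $0<\liminf\kappa_n\le\limsup\kappa_n<1/(2s)$.

*Necessity:* If $\kappa_n\to0$ along a subsequence, the lower bound just proved for (6) shows that $K^{2s}\mathcal R_n(m_n)\to\infty$ along it. Suppose instead that $\kappa_n\ge\kappa>1/(2s)$ along a subsequence. Apply (4) to the uniform density, with $\epsilon$ so small that $(1+3\epsilon)/\kappa<2s$. Along this subsequence, eventually,
$$K^{2s}\mathcal R_n(m_n)\ge\tfrac12c_\epsilon K^{2s-(1+3\epsilon)/\kappa}\to\infty.\qquad\square$$
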